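# Exact Privacy–Accuracy Limits for Gaussian ARX Systems with Any Number of Participants under Large Budgets or Weak Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately a stable Gaussian ARX system can be identified when its output and its $m$ independent inputs belong to different participants. All messages are public, the input spectra and the noise variance are known, and each participant requires concentrated differential privacy against $\ell_1$ changes of its signal. We first give a recursive protocol that is private at every horizon. Its normalized mean square error comes arbitrarily close to the value $V$ of an explicit spectral design problem. We then prove, for every $m$, that $V$ is the exact local minimax constant over all interactive protocols in two regimes: for every plant once the privacy budgets exceed a finite threshold, and for all budgets when the signal-to-noise ratio is at most $1/25$ at every frequency. In the remaining cases, the protocol is optimal up to an additive constant in the squared budgets. The lower bound rests on a sharp second-order Cramér–Rao inequality for any number of weakly coupled random vectors. An example with three participants shows that this inequality fails without a coupling condition.

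## I. Introduction

The signals needed to identify a dynamic system often have different owners. One institution measures an output, several others supply the inputs, and none will disclose its record. Identification depends on products of signals with different owners, so the participants must communicate, and whatever they send may be overheard.

Tan, Wang and Zhang [1] formulated this problem for ARX systems with multiple participants (MP-ARX systems). Their participants add Laplace noise to each sample, and a data center runs recursive least squares. They proved privacy for stable plants, bounded the resulting bias, and studied the noise levels that minimize this bound. They left open how to remove the bias. Behind their design problem lies a more basic question: *what is the smallest error that any private protocol can achieve, and which protocol achieves it?*

Sharp constants are known when each observation has a single owner. Examples are the privacy-preserving Cramér–Rao bound of Ke, Wang and Zhang [2], where the regressors are public, and Steinberger's efficiency theory for local privacy [3].

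For signals split among owners, the results we know of determine orders of magnitude. McGregor et al. [4] proved lower bounds for two-party inner products. Chakraborty, Auddy and Cai [5] studied rates for a correlation. For regression between two servers with independent records and at most two messages per data block, they obtained bounds that match up to logarithms in several regimes [6]. Noninteractive covariance estimation is treated in [7], and rates for locally private Gaussian time series in [8]. These works use other adjacency relations, and none gives an exact constant for three or more interacting owners.

This paper determines such constants for stable Gaussian MP-ARX systems with independent inputs, known input spectra and known noise variance. It makes three contributions.

- **A recursive protocol.** Each participant sends a filtered noisy stream and occasional short reports. The protocol is private at every horizon, and $n$ times its mean square error has an explicit limit (Theorems 1 and 2). A Laplace version has pure differential privacy and no asymptotic bias.
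- **A sharp inequality.** We bound the variance of a quadratic form from below in terms of Fisher information, for any number of weakly coupled blocks of any dimensions. Gaussian laws attain the bound (Theorem 3).
- **Optimality.** Under concentrated privacy, no protocol has a smaller local minimax constant if the budgets exceed a plant-dependent threshold or the plant is weakly coupled. The number of rounds and the form of the messages are unrestricted. In all other cases, an additive increase in the squared budgets closes the gap (Theorem 4).

We do not determine the exact constant for strongly coupled plants with small budgets, or under pure privacy.

Section II states the problem and Section III contains the results and proofs. Section IV gives two examples, and Section V concludes.

*Notation:* Vectors and matrices are divided into blocks, one per participant. A matrix is *hollow* if its diagonal blocks vanish. Polynomials in the delay operator $z$ are evaluated at $z=e^{-\mathrm i\omega}$, and $\hat h(\omega)=\sum_k h_ke^{-\mathrm ik\omega}$. We write $\langle G\rangle$ for the mean of $G(\omega)$ over the circle, and $\langle G\rangle_n$ for its mean over the Fourier frequencies $2\pi k/n$. If $G(-\omega)=\overline{G(\omega)}$, then $\mathsf C_n(G)$ is the real matrix that multiplies the discrete Fourier transform of a length-$n$ signal by $G$. For a density $f$ with $\sqrt f\in H^1$, its Fisher matrix is $\mathsf K(f)=\int f\,\nabla\ln f\,(\nabla\ln f)^T$. We set $\operatorname{tr}X^{-1}=\infty$ for singular $X\succeq0$. Positive constants $c,C$ may change between lines and never depend on the horizon.

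## II. Problem formulation

Participant $\mathcal P_0$ holds the output $x_{0,k}=y_k$. For $1\le i\le m$, Participant $\mathcal P_i$ holds the input $x_{i,k}=u_{i,k-1}$. All $x_{i,k}$ vanish for $k\le0$, and for $k\ge1$,

$$A(z)x_{0,k}=\sum_{i=1}^mB_i(z)x_{i,k}+\sigma w_{0,k},\qquad D_i(z)x_{i,k}=w_{i,k}.\tag{1}$$

Here $A(z)=1-\sum_{l=1}^pa_lz^l$ and $B_i(z)=\sum_{l=1}^{q_i}b_{i,l}z^{l-1}$, with $m,q_i\ge1$. The unknown parameter is $\theta=(a,b)\in\mathbb R^d$.

**Assumption 1.** The parameter lies in a known compact set $\Theta$, on which $A(z)\ne0$ for $|z|\le1$.

**Assumption 2.** The $w_{i,k}$ are independent $N(0,1)$ variables. The constant $\sigma>0$ and the real polynomials $D_i$ are known, and $D_i(z)\neq0$ for $|z|\le1$.

Both assumptions hold throughout. Write (1) as $L_\theta(z)x=w$, and put $\Omega_\theta(\omega)=L_\theta^*L_\theta$. This is the inverse spectral density, and $cI\preceq\Omega_\theta\preceq CI$ on $\Theta$. Let $\partial_v$ denote the derivative in $\theta$ along $v$. By Whittle's formula [9], the asymptotic Fisher information per sample without privacy is

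$$v^T\mathcal I_0(\theta)v=\tfrac12\big\langle\operatorname{tr}[(\Omega_\theta^{-1}\partial_v\Omega_\theta)^2]\big\rangle .$$

It equals $\sigma^{-2}$ times the stationary covariance of the regression vector, so it is positive definite.

A *protocol with horizon $n$* is a finite sequence of public messages in standard Borel spaces. Earlier messages determine who speaks next. Each message is drawn from a kernel that depends on the earlier messages and on the first $n$ samples of the speaker's signal. We write $\Pi$ for the transcript and $Q_x$ for its law given the data $x$.

**Definition 1 ($\delta$-adjacency).** Let $\Delta=x'-x$.

- The data $x,x'$ are $\delta$-adjacent for $\mathcal P_0$ if their inputs agree and, for some $T$ and some parameter in $\Theta$, we have $\sum_{k\le T}|\Delta_{0,k}|\le\delta$ and $A(z)\Delta_{0,k}=0$ for $k>T$.
- They are $\delta$-adjacent for $\mathcal P_i$, $i\geq1$, if the other inputs agree, $\Delta_i$ has finite support, $\|\Delta_i\|_1\le\delta$, and $A(z)\Delta_0=B_i(z)\Delta_i$ for some parameter in $\Theta$.

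**Definition 2 (privacy).** Let $\mu=(\mu_0,\dots,\mu_m)$ be positive budgets, and let $\mathsf D_\alpha$ be the Rényi divergence. A protocol is *$\mu$-private* if

$$\mathsf D_\alpha(Q_{x'}\|Q_x)\le\tfrac{\alpha}{2}(\mu_i\delta)^2$$

for all $\alpha>1$, all $i$, all $\delta>0$, and all data that are $\delta$-adjacent for $\mathcal P_i$. It is *purely $\mu$-private* if $Q_{x'}\le e^{\mu_i\delta}Q_x$ for all such data.

**Remark 1.** Definition 1 is the adjacency used in the proofs of [1], in which a change propagates through the plant. We impose it on all of $\Theta$ because the plant is unknown. Definition 2 is concentrated differential privacy [10], required at every scale $\delta$. The budget $\mu_i$ plays the role of $\varepsilon/\delta$, the only combination of $\varepsilon$ and $\delta$ that enters the noise conditions of [1]. Pure privacy implies concentrated privacy with the same budgets [10], so our lower bounds apply to both.

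Adjacent differences are generated by the following *signatures*, with the parameter ranging over $\Theta$.

- An element of $\mathcal H_0$ has zero inputs. Its output is $1,0,\dots,0$ at times $0,\dots,l$ for some $0\le l\le p$, and obeys $A(z)h_{0,k}=0$ afterwards.
- An element of $\mathcal H_i$, $i\geq1$, is a unit impulse in input $i$ together with its output response.

Signatures decay geometrically, uniformly on $\Theta$. Every delayed signature is a $1$-adjacent difference. Conversely, every $\delta$-adjacent difference for $\mathcal P_i$ is a linear combination of delayed elements of $\mathcal H_i$, with coefficients of total absolute value at most $\delta$.

For $\theta$ in the interior of $\Theta$, define

$$R^-_\mu(\theta)=\lim_{r\downarrow0}\liminf_{n\to\infty}\ \inf\ \sup_{\|\theta'-\theta\|\le r}n\,\mathbb E_{\theta'}\|\hat\theta(\Pi)-\theta'\|^2 .$$

The infimum is over all $\mu$-private protocols with horizon $n$ and all estimators. Define $R^+_\mu(\theta)$ in the same way with $\limsup$. Our aim is to compute these constants.

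## III. Main result

### A. Algorithm

For $K\succ0$ and Hermitian $H$, let

$$\rho(K,H)=\max_{M\text{ hollow Hermitian}}\Big\{\operatorname{tr}(MH)-\tfrac12\operatorname{tr}(MKMK)\Big\}.\tag{2}$$

**Lemma 1.**

(a) The maximizer $M=M(K,H)$ is the unique hollow Hermitian matrix for which $H-KMK$ is block diagonal. It is linear in $H$ and smooth in $K$, and
$$\rho(K,H)=\tfrac12\operatorname{tr}(MH)=\tfrac12\operatorname{tr}(MKMK)\le\tfrac12\operatorname{tr}[(K^{-1}H)^2].$$

(b) If $K\preceq aK'$, then $\rho(K',H)\le a^2\rho(K,H)$.

(c) For scalar blocks and diagonal $K$, $\rho(K,H)=\sum_{i<j}|H_{ij}|^2/(K_{ii}K_{jj})$.

(d) In a fixed dimension, $\rho$ is Lipschitz on $\{K\succeq cI,\ \|H\|\le C\}$.

**Proof.** The objective in (2) is a strictly concave quadratic. Its stationarity condition gives (c) and the description of $M$ and $\rho$ in (a). Dropping the constraint that $M$ be hollow gives the inequality in (a). The function $\operatorname{tr}(MKMK)$ is increasing and homogeneous of degree two in $K$, which gives (b). For (d), apply (b) with $a=1+\|K-K'\|/c$, and note that $\rho(K,\cdot)$ is a uniformly bounded quadratic form. ∎

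A *design* is an even, integrable function $J(\omega)=\operatorname{diag}(J_0,\dots,J_m)\succeq0$. Its entries will be the inverse spectra of the privacy noises. Define

$$\mathcal J_\mu=\{J:\ \langle\hat h^*J\hat h\rangle\le\mu_i^2\ \text{ for all }h\in\mathcal H_i,\ 0\le i\le m\},$$

$$v^T\mathcal I(\theta,J)v=v^T\mathcal I_0(\theta)v-\big\langle\rho(\Omega_\theta+J,\partial_v\Omega_\theta)\big\rangle,$$

$$V_\mu(\theta)=\inf_{J\in\mathcal J_\mu}\operatorname{tr}\mathcal I(\theta,J)^{-1}.\tag{3}$$

By Lemma 1, $0\preceq\mathcal I(\theta,J)\preceq\mathcal I_0(\theta)$. This matrix is increasing in $J$, and Lipschitz in $\theta$ uniformly in $J$. We will also use

$$\frac1{\operatorname{tr}(X+\eta I)^{-1}}\le\frac1{\operatorname{tr}X^{-1}}+\eta\qquad(X\succeq0,\ \eta>0).\tag{4}$$

To see this, let $a=\operatorname{tr}(X+\eta I)^{-1}$. Then $X+\eta I\succeq I/a$, and hence $X\succeq(1-a\eta)(X+\eta I)$.

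Call a design *polynomial* if $J_i=|\phi_i|^2$ for real polynomials $\phi_i$ without zeros in $|z|\le1$. For a finite set $\mathcal D$ of such designs, put $V_{\mathcal D}(\theta)=\min_{J\in\mathcal D}\operatorname{tr}\mathcal I(\theta,J)^{-1}$.

**Lemma 2.** The functions $V_\mu$ and $V_{\mathcal D}$ are finite and continuous on $\Theta$. For each $\eta>0$, there are $\beta>0$ and a finite set $\mathcal D\subset(1-\beta)\mathcal J_\mu$ of polynomial designs with $V_{\mathcal D}\le V_\mu+\eta$ on $\Theta$.

**Proof.** If $J\succeq cI$, then Lemma 1(a,b) gives $\mathcal I(\theta,J)\succeq c'\mathcal I_0(\theta)$. Hence both functions are bounded. By (4), their reciprocals are Lipschitz.

At a given $\theta$, take a nearly optimal $J$. Its Fejér means converge to it in $L^1$. The constraint values then converge uniformly in $h$, and $\mathcal I$ converges by Lemma 1(d). Add a small positive constant to a Fejér mean and scale the result down slightly. By the Fejér–Riesz theorem, this gives a nearly optimal polynomial design with slack in the constraints. It remains nearly optimal near $\theta$, and compactness of $\Theta$ finishes the proof. ∎

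The protocol uses a finite set $\mathcal D$ of polynomial designs, an integer $g$ and a gain $\gamma$. Time is divided into epochs of lengths $N_j=j^2$, separated by $g$ idle samples. The privacy noises $\zeta,\zeta'$ are independent, centered and of unit variance. They are either all Gaussian or all Laplace.

Start from any pilot value $\vartheta_1\in\Theta$. In epoch $j$, write $N=N_j$, $\vartheta=\vartheta_j$ and $\mathsf C=\mathsf C_N$, and let $x$ be the data of that epoch.

1. **Design.** The center chooses $J\in\mathcal D$ to minimize $\operatorname{tr}\mathcal I(\vartheta,J)^{-1}$. Put $\phi=\operatorname{diag}(\phi_i)$ and $K=\Omega_\vartheta+J$. For $1\le l\le d$, put
$$M_l=M(K,\partial_l\Omega_\vartheta),\quad E_l=\partial_l\Omega_\vartheta-KM_lK,\quad G_l=\Omega_\vartheta M_l\Omega_\vartheta-\partial_l\Omega_\vartheta .$$
The matrix $E_l$ is diagonal by Lemma 1.

2. **Stream.** At each time $k$ of the epoch, $\mathcal P_i$ sends $\bar x_{i,k}=\phi_i(z)x_{i,k}+\zeta_{i,k}$.

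3. **Report.** Let $\psi=\mathsf C(\phi)^T\bar x$, and let $[\,\cdot\,]$ clip each coordinate at $\pm\ln(j+2)$. At the end of the epoch, $\mathcal P_i$ sends the $d$ numbers
$$S_{i,l}=-\tfrac12[x_i]^T\mathsf C(E_{l,ii})[x_i]-x_i^T(\mathsf C(KM_l)\psi)_i+\gamma\big(\ln(j+2)+\|\bar x\|_\infty\big)\zeta'_{i,l}.$$

4. **Update.** The center computes
$$Z_l=\sum_iS_{i,l}+\tfrac12\psi^T\mathsf C(M_l)\psi-\tfrac N2\langle\operatorname{tr}(G_l\Omega_\vartheta^{-1})\rangle,$$
$$\tilde\theta_j=\vartheta+\frac1N\mathcal I(\vartheta,J)^{-1}Z,\qquad \hat\theta_j=\hat\theta_{j-1}+\frac{N_j}{N_1+\dots+N_j}(\tilde\theta_j-\hat\theta_{j-1}).$$

5. **Pilot.** The center computes the cyclic sample autocovariances of $\mathsf C(\phi)^{-1}\bar x$ up to lag $\max(p,q_1,\dots,q_m)$. It chooses $\vartheta_{j+1}\in\Theta$ so that the autocovariances of the spectrum $\Omega_{\vartheta_{j+1}}^{-1}+J^{-1}$ are closest to them in Euclidean distance. All ties are broken measurably.

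Without clipping and report noise, the first two terms of $Z_l$ sum to

$$-\tfrac12x^T\mathsf C(\partial_l\Omega_\vartheta)x+\tfrac12(\mathsf C(K)x-\psi)^T\mathsf C(M_l)(\mathsf C(K)x-\psi).\tag{5}$$

**Remark 2.** The first term of (5) is the nonprivate score, apart from centering and end effects. The second cancels every product of two different participants' raw signals. Filtering before adding noise goes back to Le Ny and Pappas [11]. Answering a noisy release with a local statistic is used in [5], [6], and Step 4 is Le Cam's one-step correction.

### B. Privacy analysis

**Theorem 1.** Let $0<\beta<1$. For sufficiently large $g$ and $\gamma$, the following hold at every horizon.

(i) With Gaussian noises and $\mathcal D\subset(1-\beta)\mathcal J_\mu$, the protocol is $\mu$-private.

(ii) Suppose that $\lambda_0,\dots,\lambda_m>0$ satisfy $\sum_{l=0}^m\|h_l\|_1/\lambda_l\le(1-\beta)\mu_i$ for all $i$ and $h\in\mathcal H_i$. With Laplace noises and the single design $\phi_l=1/(\sqrt2\lambda_l)$, the protocol is purely $\mu$-private.

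**Proof.** Fix a transcript, and data $x,x'$ that are $\delta$-adjacent for $\mathcal P_i$. Each scalar message is a mean plus a multiple of a fresh noise variable, and earlier messages determine the multiple. Let $a_t$ be the change in the mean of message $t$, divided by this multiple.

The circulants in Step 3 have smooth symbols from a compact family, so their $\ell_1$ and $\ell_\infty$ operator norms are uniformly bounded. The mean of a report is therefore $C(\ln(j+2)+\|\bar x\|_\infty)$-Lipschitz in the $\ell_1$ norm of the sender's data in that epoch. Since $\|x'-x\|_1\le C\delta$, all reports together contribute at most $C\delta/\gamma$ to $\sum_t|a_t|$.

(i) With the transcript fixed, the stream part of $(a_t)$ is linear in $x'-x$. Consider one delayed signature $h\in\mathcal H_i$. Its first $g$ times meet at most one epoch, and contribute at most
$$\|\phi(z)h\|_2^2=\langle\hat h^*J\hat h\rangle\le(1-\beta)\mu_i^2$$
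to the sum of squares. For large $g$, geometric decay bounds the contribution of later times by $\beta\mu_i^2/2$. By the triangle inequality, the stream part of $\sum_ta_t^2$ for $x,x'$ is at most $(1-\beta/2)\mu_i^2\delta^2$.

For large $\gamma$, we thus have $\sum_ta_t^2\le\mu_i^2\delta^2$ on every transcript. Under $Q_x$, the likelihood ratio is $\exp(\sum a_t\zeta_t-\frac12\sum a_t^2)$ with predictable $a_t$. Since $\exp(\alpha\sum a_t\zeta_t-\frac{\alpha^2}2\sum a_t^2)$ has mean one, the $\alpha$th moment of the ratio is at most $\exp(\alpha(\alpha-1)\mu_i^2\delta^2/2)$.

(ii) The log-likelihood ratio is at most $\sqrt2\sum_t|a_t|\le(1-\beta)\mu_i\delta+C\delta/\gamma$. ∎

### C. Performance analysis

Let $\hat\theta_{(n)}$ be the estimate from the last epoch completed by time $n$.

**Theorem 2.** With either noise law, $n\,\mathbb E_\theta\|\hat\theta_{(n)}-\theta\|^2\to V_{\mathcal D}(\theta)$ uniformly on $\Theta$.

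**Proof.** All bounds below are uniform in $\theta$. Fix epoch $j$, and let $\mathscr F$ be the $\sigma$-algebra of everything generated before it. Let $w$ be the innovations in the epoch, and put $x^\circ=\mathsf C(L_\theta)^{-1}w$. This vector is independent of $\mathscr F$ and has law $N(0,\mathsf C(\Omega_\theta)^{-1})$.

Let $\Xi$ be $\ln(j+2)$ plus the largest absolute value of any innovation or privacy noise so far. Every fixed $L^s$ norm of $\Xi$ is $O(\ln(j+2))$, and stability bounds all signals by $C\Xi$. The vectors $\mathsf C(L_\theta)x-w$ and $\bar x-\mathsf C(\phi)x-\zeta$ have $O(1)$ nonzero entries, each of size $O(\Xi)$. Replacing $(x,\bar x)$ by $(x^\circ,\mathsf C(\phi)x^\circ+\zeta)$ is therefore a change of $O(\Xi)$ in $\ell_1$. It changes each quadratic form in the algorithm by $O(\Xi^2)$.

1) *The pilot.* A centered quadratic form in independent centered variables with bounded eighth moments has $L^4$ norm at most $C$ times the Frobenius norm of its matrix [12]. The autocovariances in Step 5 therefore have $L^4$ error $O(N^{-1/2})$. The normal equations make $\theta$ a Lipschitz function of the true autocovariances. Hence $\|\vartheta_j-\theta\|_{L^4}=O(1/j)$.

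2) *The statistic $Z$.* Clipping occurs with probability at most $CN e^{-c\ln^2(j+2)}$, and the report noise is $O(\Xi^2)$. By (5), $Z=Z^\circ+O_{L^2}(\ln^2(j+2))$, where
$$Z_l^\circ=\tfrac12s^T\mathsf C(M_l)s-\tfrac12x^{\circ T}\mathsf C(\partial_l\Omega_\vartheta)x^\circ-\tfrac N2\langle\operatorname{tr}(G_l\Omega_\vartheta^{-1})\rangle$$
and $s=\mathsf C(\Omega_\vartheta)x^\circ-\mathsf C(\phi)^T\zeta$. Since $M_l$ is hollow, $Z^\circ$ contains no square of a privacy noise variable. Its first two conditional moments may therefore be computed as if $\zeta$ were Gaussian.

We have $\operatorname{tr}(M_lJ)=0$, and Riemann sums of smooth symbols have error $O(1/N)$. Thus
$$\mathbb E[Z_l^\circ|\mathscr F]=\tfrac N2\langle\operatorname{tr}G_l(\Omega_\theta^{-1}-\Omega_\vartheta^{-1})\rangle+O(1).$$
At $\theta=\vartheta$, the derivative of the main term in $\theta_k$ is
$$\tfrac N2\big\langle\operatorname{tr}(\partial_l\Omega\,\Omega^{-1}\partial_k\Omega\,\Omega^{-1})-\operatorname{tr}(M_l\partial_k\Omega)\big\rangle=N\mathcal I(\vartheta,J)_{lk}.$$
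Also at $\theta=\vartheta$, we have $\operatorname{Cov}(s)=\mathsf C(K)$ and $\operatorname{Cov}(s,x^\circ)=I$. Apply the Gaussian covariance formula for quadratic forms, using $\operatorname{tr}(M_l\partial_k\Omega)=\operatorname{tr}(M_lKM_kK)$. Smoothness in $\theta$ then gives
$$\mathbb E[Z^\circ|\mathscr F]=N\mathcal I(\vartheta,J)(\theta-\vartheta)+O(1+N\|\theta-\vartheta\|^2),$$
$$\operatorname{Cov}(Z^\circ|\mathscr F)=N\mathcal I(\vartheta,J)+O(1+N\|\theta-\vartheta\|).$$

3) *Averaging.* It follows that $N_j(\tilde\theta_j-\theta)=\xi_j+O_{L^2}(\ln^2(j+2))$, where the $\xi_j$ are martingale differences with $\mathbb E\|\xi_j\|^2=N_j(V_{\mathcal D}(\theta)+o(1))$. Over $j$ epochs, the remainders sum to $o(j^{3/2})$ in $L^2$. Finally, $N_1+\dots+N_j\sim j^3/3\sim n$. ∎

### D. A second-order Cramér–Rao inequality

After an arbitrary protocol, the conditional law of the data can be far from Gaussian. We must show that the quadratic score still has large variance under that law.

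**Definition 3.** A matrix $K\succ0$ is *weakly coupled* if $\frac23\Lambda\preceq K\preceq\Lambda$ for some block diagonal $\Lambda$.

Weak coupling is preserved by adding a positive semidefinite block diagonal matrix. Moreover, for Hermitian $E$,

$$K\text{ weakly coupled},\ \|E\|\le\eta\quad\Longrightarrow\quad K+E+5\eta I\text{ weakly coupled},\tag{6}$$

as one sees by replacing $\Lambda$ with $\Lambda+6\eta I$.

**Theorem 3.** Let $K$ be real and weakly coupled, with any number of blocks of any dimensions. Let $X$ have finite fourth moments and a density

$$f(x)=e^{-x^TKx/2}\prod_if_i(x_i),\qquad\sqrt f\in H^1.\tag{7}$$

Let $F$ be a quadratic polynomial with Hessian $H$, and put $M=M(K,H)$. Then

$$\operatorname{Var}F(X)\ \ge\ \rho(K,H)-\operatorname{tr}\big[MKM(\mathsf K(f)-K)\big].\tag{8}$$

Equality holds for $X\sim N(0,K^{-1})$ and $F(x)=\frac12x^TKMKx$.

**Proof.** The equality case follows from Lemma 1(a). The inequality is invariant under block diagonal changes of coordinates, so we take $\Lambda=I$.

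1) *Smoothing.* For small $t>0$, let $X^t=(I-tK)X+(t(I-tK))^{1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. Its density $f^t$ is proportional to
$$e^{-x^TK_tx/2}\prod_i\big(f_i*N(0,tI)\big)(x_i),\qquad K_t=(K^{-1}-tI)^{-1}.$$
To verify this, write an $N(0,K^{-1})$ vector as a sum of independent $N(0,K_t^{-1})$ and $N(0,tI)$ vectors. Reweight the joint law by $\prod_if_i$ evaluated at the sum. The sum and the first summand then have the law of $(X,X^t)$.

The form (7) depends only on the off-diagonal blocks of $K$. So $f^t$ has this form with the matrix $K_t+CtI$, which is weakly coupled by (6). Convolution decreases Fisher information, so
$$\mathsf K(f^t)\preceq(I-tK)^{-1}\mathsf K(f)(I-tK)^{-1}.$$
Since $MKM\succeq0$ and $X^t\to X$ in $L^4$, inequality (8) for $f^t$ implies it for $f$.

We may thus assume that $f$ is a Gaussian convolution. It is then smooth and positive. Each ratio $\partial^\alpha f/f$ is a conditional expectation of a polynomial in a Gaussian vector, and so has all moments. This justifies the integrations by parts below.

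2) *A variance identity.* Let $s=\nabla\ln f(X)$ and $-\nabla^2\ln f(X)=K+\mathcal E$. By (7), $\mathcal E$ is block diagonal and its $i$th block depends only on $X_i$. Also $\mathbb E\mathcal E=\mathsf K(f)-K$. Put
$$T=\frac{\operatorname{tr}(M\nabla^2f)}{2f}(X)=\tfrac12s^TMs-\tfrac12\operatorname{tr}(MK).$$
Integration by parts gives $\mathbb ET=0$ and $\mathbb E[TF]=\frac12\operatorname{tr}(MH)=\rho(K,H)$. It also gives
$$\mathbb ET^2=\tfrac12\mathbb E\operatorname{tr}(M\nabla^2T)=\tfrac12\mathbb E\operatorname{tr}[M(K+\mathcal E)M(K+\mathcal E)].$$
No third derivative of $\ln f$ appears here, because $M$ is hollow and third derivatives involving two different blocks vanish. Now $\operatorname{Var}F=\operatorname{Var}(T-F)+2\mathbb E[TF]-\mathbb ET^2$. Hence (8) is equivalent to

$$\operatorname{Var}(T-F)\ge\tfrac12\mathbb E\operatorname{tr}(M\mathcal EM\mathcal E).\tag{9}$$

3) *Conditioning.* Let $Y=(I-K)^{1/2}X+\xi$, with a new independent standard Gaussian vector $\xi$. Given $Y$, the density of $X$ is proportional to
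$$\exp\big(-\tfrac12\|x\|^2+x^T(I-K)^{1/2}Y\big)\prod_if_i(x_i),$$
so its blocks are independent. It suffices to prove (9) conditionally on $Y$. From now on, all moments are conditional on $Y$.

Let $\tilde X=X-\mathbb EX$, $\Sigma=\operatorname{Cov}X$ and $E=I-\Sigma^{-1}$. Let $s'$ be the score of the conditional density, and put $\nu=s'+\Sigma^{-1}\tilde X$ and $\Psi=\operatorname{Cov}\nu$. The matrices $\Sigma,E,\Psi$ are block diagonal, and $\nu_i$ depends only on $X_i$. Integration by parts gives $\mathbb Es'=0$, $\mathbb Es'\tilde X^T=-I$ and $\mathbb Es's'^T=I+\mathbb E\mathcal E$. Therefore
$$\mathbb E\nu=0,\qquad\mathbb E\nu\tilde X^T=0,\qquad\mathbb E\mathcal E=\Psi-E.$$
Since $M$ is hollow and the blocks are independent, the right side of (9) equals

$$\tfrac12\operatorname{tr}(M\Psi M\Psi)-\operatorname{tr}(\Psi MEM)+\tfrac12\operatorname{tr}(MEME).\tag{10}$$

Next, $s=\nu+(E-K)\tilde X$ plus a function of $Y$. Let $U$ be $MK$ with its diagonal blocks set to zero, and put $P=ME-U$. Since $H-KMK$ is block diagonal, $T-F$ equals
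$$\tfrac12\nu^TM\nu+\nu^TP\tilde X+\tfrac12\tilde X^T(EME-EU-U^TE)\tilde X$$
plus a sum of functions of single blocks. The three displayed forms have hollow matrices. They are therefore orthogonal to all functions of single blocks and, because $\mathbb E\nu\tilde X^T=0$, to each other. Thus $\operatorname{Var}(T-F)$ is at least
$$\tfrac12\operatorname{tr}(M\Psi M\Psi)+\operatorname{tr}(\Psi P\Sigma P^T)+\tfrac12\big\|\Sigma^{1/2}(EME-EU-U^TE)\Sigma^{1/2}\big\|_F^2 .$$
Subtracting (10) cancels the term quadratic in $\Psi$. What remains is $\operatorname{tr}[\Psi(P\Sigma P^T+MEM)]+\Phi$, where
$$\Phi=\tfrac12\big\|\Sigma^{1/2}(EME-EU-U^TE)\Sigma^{1/2}\big\|_F^2-\tfrac12\operatorname{tr}(MEME).$$

Expanding $(P+M\Sigma^{-1})\Sigma(P+M\Sigma^{-1})^T\succeq0$ gives
$$P\Sigma P^T+MEM\succeq UM+MU^T-M^2 .$$
The right side has the same diagonal blocks as $M(2K-I)M\succeq0$. So the term linear in $\Psi$ is nonnegative.

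4) *The inequality $\Phi\ge0$.* Choose orthonormal coordinates within each block so that $E=\operatorname{diag}(e_a)$. Every $e_a<1$. Summing over unordered pairs of coordinates in different blocks,
$$\Phi=\sum_{\{a,b\}}\left[\frac{(e_aU_{ab}+e_bU_{ba}-e_ae_bM_{ab})^2}{(1-e_a)(1-e_b)}-e_ae_bM_{ab}^2\right].$$
Write $U=\frac56M+W$. Since $\|K-\frac56I\|\le\frac16$, each row satisfies
$$\sum_b\big(W_{ab}^2-\tfrac1{36}M_{ab}^2\big)\le0.$$
Put $g_a=\frac53-e_a>\frac23$ and $u_a=e_a/g_a$. Multiply the sum for row $a$ by $6e_a^2/g_a$, and add all these nonpositive quantities to $\Phi$.

For each pair $\{a,b\}$, the Cauchy–Schwarz inequality gives
$$\frac{(yM_{ab}+e_aW_{ab}+e_bW_{ba})^2}{(1-e_a)(1-e_b)}+\frac{(e_aW_{ab})^2}{g_a/6}+\frac{(e_bW_{ba})^2}{g_b/6}\ge\frac{y^2M_{ab}^2}{g_ag_b-\Delta},$$
where
$$y=\tfrac56(e_a+e_b)-e_ae_b=\tfrac12g_ag_b(u_a+u_b),\qquad\Delta=\tfrac12(g_a+g_b)-\tfrac49 .$$
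Here $g_ag_b-\Delta$ is the sum of the three positive denominators. Together with $g_a,g_b>\frac23$, this gives $\frac13\max(g_a,g_b)\le\Delta<g_ag_b$. Consequently,
$$\begin{aligned}\frac{y^2}{g_ag_b-\Delta}-e_ae_b&\ge\tfrac14(g_ag_b+\Delta)(u_a+u_b)^2-g_ag_bu_au_b\\&=\tfrac14g_ag_b(u_a-u_b)^2+\tfrac14\Delta(u_a+u_b)^2\\&\ge\tfrac12\Delta(u_a^2+u_b^2)\ \ge\ \frac{e_a^2}{6g_a}+\frac{e_b^2}{6g_b}.\end{aligned}$$
The last expression is exactly the multiple of $M_{ab}^2$ subtracted by the row sums. Each pair therefore makes a nonnegative contribution, and $\Phi\ge0$. ∎

**Remark 3.** Second-order scores such as $T$ originate with Bhattacharyya [13], and the orthogonal decomposition in Step 3 is Hoeffding's [14]. Gaussian auxiliary variables that create conditional independence are familiar from source coding [15] and spin systems [16]. The new step is to combine these tools so that the term quadratic in $\Psi$ cancels. This is needed because privacy controls only linear functionals of the mean Fisher matrix.

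### E. Optimality among all private protocols

Let $X$ now denote the first $n$ samples of (1), and let $\Omega^{(n)}_\theta$ be its inverse covariance matrix.

**Lemma 3.** Fix a $\mu$-private protocol with horizon $n$ and a parameter $\theta'\in\Theta$. There is a block diagonal matrix $\mathbf J(\theta')\succeq0$ with the following properties.

(a) Its entries are bounded by a constant independent of the protocol. Moreover, $h^T\mathbf Jh\le\mu_i^2$ for each delayed signature $h$ from $\mathcal H_i$, truncated at time $n$.

(b) Let $\Omega'\succeq\Omega^{(n)}_{\theta'}$, $\Gamma=\Omega'-\Omega^{(n)}_{\theta'}$ and $Y=\Gamma^{1/2}X+\xi$, with $\xi$ an independent standard Gaussian vector. The conditional density of $X$ given $(\Pi,Y)$ almost surely has the form (7) with matrix $\Omega'$. Its Fisher matrix has mean $\Omega'+\mathbf J$.

**Proof.** Any two data sets are joined by $m+1$ adjacent steps of size at most $C\|x-x'\|_1$: change each input together with its response, and then correct the output using $T=n$. Hölder's inequality along this chain gives
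$$\mathsf D_2(Q_{x'}\|Q_x)\le C\|x-x'\|_1^2 .$$
In particular, all the laws $Q_x$ are equivalent. Let $\ell_x=dQ_x/dQ_0$. Multiplying the densities of successive messages and grouping them by speaker, as in [4], gives the factorization
$$\ell_x(\Pi)=\prod_i\ell^{(i)}(x_i,\Pi).$$

The squared Hellinger distance is at most $\mathsf D_2$, so $x\mapsto\sqrt{\ell_x}$ is Lipschitz into $L^2(Q_0)$. It is therefore differentiable at almost every $x$, and it lies in $H^1_{\rm loc}$ for almost every transcript. Write its gradient as $\frac12\varsigma\sqrt{\ell_x}$.

At a point of differentiability, the quotients $W_t^h=(\ell_{x+th}/\ell_x-1)/t$ converge to $h^T\varsigma$ in $L^1(Q_x)$ as $t\to0$. They have mean zero and second moment $(e^{\mathsf D_2(Q_{x+th}\|Q_x)}-1)/t^2$, so they also converge weakly in $L^2(Q_x)$. Hence $\mathbb E[\varsigma|x]=0$ and $\mathbb E[(h^T\varsigma)^2|x]\le C\|h\|_1^2$. For a delayed signature from $\mathcal H_i$, the last bound is $\mu_i^2$.

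If $h$ and $h'$ are supported in different blocks, the factorization gives $\ell_{x+th}\ell_{x+t'h'}=\ell_x\ell_{x+th+t'h'}$. Thus $\mathbb E[W_t^hW_{t'}^{h'}|x]=0$. Letting $t\to0$ and then $t'\to0$ shows that $\mathbf J=\mathbb E_{\theta'}\varsigma\varsigma^T$ is block diagonal. This proves (a).

Bayes' formula gives the form of the density in (b). Its score is $\varsigma-\Omega^{(n)}_{\theta'}X+\Gamma^{1/2}\xi$. The three terms are uncorrelated, with covariances $\mathbf J$, $\Omega^{(n)}_{\theta'}$ and $\Gamma$. ∎

Fix $\theta$ in the interior of $\Theta$, and write $\Omega=\Omega_\theta$. For small $r>0$, choose a smooth prior density $\pi_r$ with finite Fisher matrix, supported in the ball of radius $r$ about $\theta$. Let $\bar{\mathcal I}_n$ be the Fisher information of $\Pi$ about the parameter, averaged over $\pi_r$.

**Lemma 4.** For each $\mu$-private protocol with horizon $n$, there is $J\in\mathcal J_\mu$, constant on the arcs of length $2\pi/n$ centered at the Fourier frequencies, with the following property. Let $J^\circ$ be any design for which $K=\Omega+J^\circ$ is weakly coupled at those frequencies. Then, for every unit vector $v$ and $M_v=M(K,\partial_v\Omega)$,

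$$\frac{v^T\bar{\mathcal I}_nv}{n}\le v^T\mathcal I_0v-\langle\rho(K,\partial_v\Omega)\rangle_n+\langle\operatorname{tr}[M_vKM_v(J-J^\circ)]\rangle_n+C(r+n^{-1/2}).\tag{11}$$

The constant does not depend on the protocol or on $J^\circ$.

**Proof.** 1) *The design $J$.* Average $\mathbf J(\theta')$ over $\pi_r$ and over all cyclic time shifts. The result is $\mathsf C_n(\tilde J)$, where $\tilde J$ is even, diagonal and nonnegative, and $\langle\operatorname{tr}\tilde J\rangle_n\le C$. Extend $\tilde J$ to be constant on the arcs.

For a signature starting at time $t$, its truncation and its periodization differ in $\ell_1$ by at most $Ce^{-c(n-t)}$. Averaging Lemma 3(a) over $t$ therefore gives $\langle\hat h^*\tilde J\hat h\rangle_n\le\mu_i^2+C/n$. The functions $\hat h$ are uniformly Lipschitz, so the same bound holds for $\langle\hat h^*\tilde J\hat h\rangle$. Thus $J=\tilde J/(1+C/n)$ belongs to $\mathcal J_\mu$.

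2) *Reduction to a circulant form.* Fix $\theta'$ in the ball, and let $S$ be the score of $X$ in direction $v$. The score of $\Pi$ is $\mathbb E[S|\Pi]$, so the information in $\Pi$ is $\operatorname{Var}S-\mathbb E\operatorname{Var}(S|\Pi)$. The covariance of the regression vector converges geometrically, and hence $\operatorname{Var}S=nv^T\mathcal I_0(\theta)v+O(1+rn)$.

The matrices $\Omega^{(n)}_{\theta'}$ and $\mathsf C_n(\Omega_{\theta'})$ differ only on a bounded number of coordinates at the two ends of the record. The same holds for their derivatives. Put $F=-\frac12X^T\mathsf C_n(\partial_v\Omega)X$. Then $\operatorname{Var}F\le Cn$ and $\operatorname{Var}(S-F)\le C(1+r^2n)$. It follows that
$$\mathbb E\operatorname{Var}(S|\Pi)\ge\mathbb E\operatorname{Var}(F|\Pi)-C(\sqrt n+rn).$$

3) *Application of Theorem 3.* Let $P_{\rm end}$ be the projection onto the end coordinates. For large $C$,
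$$\Omega'=\mathsf C_n(\Omega)+C(P_{\rm end}+rI)\succeq\Omega^{(n)}_{\theta'}.$$
This matrix has the same off-diagonal blocks as $\mathsf C_n(K)$. The latter is weakly coupled, since the diagonal matrices $\Lambda(\omega)$ in Definition 3 can be chosen even in $\omega$. By Lemma 1(a), the maximizer in (2) for these circulant matrices is $\mathsf C_n(M_v)$.

Apply Theorem 3 to the conditional densities of Lemma 3(b), and take expectations. Additional conditioning decreases the mean variance, so
$$\mathbb E\operatorname{Var}(F|\Pi)\ge n\langle\rho(K,\partial_v\Omega)\rangle_n-\operatorname{tr}\Big[\mathsf C_n(M_vKM_v)\big(\mathbf J-\mathsf C_n(J^\circ)+C(P_{\rm end}+rI)\big)\Big].$$
Since $K\succeq cI$, Lemma 1(a) gives $\|M_vKM_v\|\le C$ uniformly in $J^\circ$. The term containing $P_{\rm end}+rI$ is therefore $O(1+rn)$. Now average over $\pi_r$. The trace against a circulant is unchanged by cyclic averaging, and replacing $\tilde J$ by $J$ costs $O(1)$. This proves (11). ∎

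Let $\tau(K)$ be the least $\tau\ge0$ for which $K+\tau I$ is weakly coupled. By (6), $\tau$ is Lipschitz. Put $\tau_0=\max_\omega\tau(\Omega(\omega))$, which is at most $2\max_\omega\|\Omega(\omega)\|$. Every design satisfies $\tau(\Omega+J)\le\tau_0$.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold, $m\ge1$ is arbitrary, and $\theta$ is interior to $\Theta$. Put $\tilde\mu_i^2=\mu_i^2+\tau_0\sup_{h\in\mathcal H_i}\|h\|_2^2$. For all budgets $\mu$,

$$V_{\tilde\mu}(\theta)\le R^-_\mu(\theta)\le R^+_\mu(\theta)\le V_\mu(\theta).\tag{12}$$

Moreover,
$$R^-_\mu(\theta)=R^+_\mu(\theta)=V_\mu(\theta)$$
in each of the following cases.

(i) $\min_i\mu_i\ge\mu_*$, where $\mu_*<\infty$ depends only on $\theta$, $\Theta$ and the known quantities in (1).

(ii) The budgets are arbitrary, and $\Omega(\omega)$ is weakly coupled for all $\omega$. This holds if $\sum_i|B_i|^2/|D_i|^2\le\sigma^2/25$ for all $\omega$.

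(iii) There is a continuous $J^*\in\mathcal J_\mu$ such that $K=\Omega+J^*$ is weakly coupled for all $\omega$, $\mathcal I(\theta,J^*)\succ0$, and the first-order optimality condition for (3) holds:
$$\sum_l\langle\operatorname{tr}[M_{v_l}KM_{v_l}(J-J^*)]\rangle\le0\quad\text{for all }J\in\mathcal J_\mu .$$
Here $v_1,\dots,v_d$ are the columns of $\mathcal I(\theta,J^*)^{-1}$.

**Proof.** Theorems 1 and 2 and Lemma 2 give $R^+_\mu\le V_\mu$.

For the lower bounds we use the van Trees inequality [17]. It states that every estimator has Bayes mean square error at least $\operatorname{tr}(\bar{\mathcal I}_n+\mathsf K(\pi_r))^{-1}$ under the prior $\pi_r$. It applies because $\Pi$ is obtained from a smooth Gaussian family through a kernel that does not depend on the parameter. The normalized maximum risk is thus at least $\operatorname{tr}X_n^{-1}$, where $X_n=(\bar{\mathcal I}_n+\mathsf K(\pi_r))/n$.

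For a design $J$, let $J^\uparrow=J+\tau(\Omega+J)I$. Take $J^\circ=J^\uparrow$ in (11), so that the trace term is nonpositive. By Lemma 1(d) and the Lipschitz property of $\tau$, replacing $\langle\rho\rangle_n$ by $\langle\rho\rangle$ costs $O(1/n)$. Hence $X_n\preceq\mathcal I(\theta,J^\uparrow)+(Cr+o(1))I$, uniformly over protocols. By (4),

$$R^-_\mu(\theta)\ge\inf_{J\in\mathcal J_\mu}\operatorname{tr}\mathcal I(\theta,J^\uparrow)^{-1}.\tag{13}$$

Since $J^\uparrow\in\mathcal J_{\tilde\mu}$, this proves (12).

*Case (i).* We show that, for large budgets, the right side of (13) is at least $V_\mu$. Constants in this case do not depend on $\mu$, and we assume $\underline\mu=\min_i\mu_i\ge1$. Fix $J\in\mathcal J_\mu$. Let $\mathcal B$ be the set of frequencies at which $K=\Omega+J$ is not weakly coupled, and put $\beta=\langle1_{\mathcal B}\rangle$. If $\beta=0$, there is nothing to prove.

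At each frequency in $\mathcal B$, some pair $i\ne j$ satisfies $|\Omega_{ij}|\ge\sqrt{K_{ii}K_{jj}}/(5m)$. Otherwise Gershgorin's theorem would give $\frac45\operatorname{diag}K\preceq K\preceq\frac65\operatorname{diag}K$, which is weak coupling. Since $cI\preceq\Omega\preceq CI$, this pair has $|\Omega_{ij}|\ge c$ and $K_{ii},K_{jj}\le C$.

Let $v=(0,b)$ be the direction that scales all input gains. Each off-diagonal entry of $\Omega$ is homogeneous of degree one or two in $b$, so $|\partial_v\Omega_{ij}|\ge|\Omega_{ij}|$. A positive semidefinite matrix of size $m+1$ is dominated by $m+1$ times its diagonal. Lemma 1(b,c) therefore gives a constant $c_1>0$ with
$$\rho(\Omega+J^\uparrow,\partial_v\Omega)\ge2c_1\quad\text{on }\mathcal B .$$

Choose a constant $\tau_1\ge\tau_0$ such that $\rho(\tau_1I,\partial_v\Omega)\le c_1$ at all frequencies. Put $J'=J+\tau_11_{\mathcal B}I$, $X=\mathcal I(\theta,J^\uparrow)$ and $X'=\mathcal I(\theta,J')$. Then $X\preceq X'\preceq\mathcal I_0$ and $v^T(X'-X)v\ge c_1\beta$. We may assume that $X\succ0$. Convexity of the trace of the inverse gives
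$$\operatorname{tr}X^{-1}\ge\operatorname{tr}X'^{-1}+\operatorname{tr}[X'^{-2}(X'-X)]\ge\operatorname{tr}X'^{-1}+c_2\beta .$$

The design $J'$ exceeds the budgets only slightly. With $\epsilon=C\beta/\underline\mu^2$, we have $J''=J'/(1+\epsilon)\in\mathcal J_\mu$. Lemma 1(b) gives $X'\preceq\mathcal I(\theta,J'')+C\epsilon I$. By (4), $\operatorname{tr}X'^{-1}\ge V_\mu-C\epsilon V_\mu^2$. As $V_\mu\le V_{(1,\dots,1)}$, we obtain
$$\operatorname{tr}X^{-1}\ge V_\mu+\beta\,(c_2-C/\underline\mu^2).$$
The last term is nonnegative once $\underline\mu$ exceeds a finite threshold.

*Case (ii).* Here $\tau_0=0$, so the two ends of (12) agree. To check the stated sufficient condition, scale $\Omega$ on both sides by the inverse square root of $\operatorname{diag}(|A|^2/\sigma^2,|D_1|^2,\dots,|D_m|^2)$. The extreme eigenvalues of the result are $\lambda\geq1$ and $1/\lambda$, where
$$\lambda+\lambda^{-1}=2+\sigma^{-2}\sum_i|B_i|^2/|D_i|^2 .$$
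If the right side is at most $2.04$, then $\lambda^2<3/2$.

*Case (iii).* Put $X_*=\mathcal I(\theta,J^*)$. By convexity,
$$\operatorname{tr}X_n^{-1}\ge\operatorname{tr}X_*^{-1}-\sum_lv_l^T(X_n-X_*)v_l .$$
Apply (11) with $J^\circ=J^*$. The design $J^*$ is continuous, while $J$ is constant on the arcs and has bounded mean. So the discrete means can be replaced by integrals, with an error $o(1)$ that is uniform over protocols. The first-order condition then bounds the last sum above by $Cr+o(1)$. Thus $R^-_\mu\ge\operatorname{tr}X_*^{-1}\ge V_\mu$. ∎

**Remark 4.** The matrix $\Omega+J$ is a diagonal matrix plus a positive semidefinite matrix of rank one. It is therefore weakly coupled whenever
$$\frac{|A|^2}{J_0}+\sum_{i=1}^m\frac{|B_i|^2}{|D_i|^2+J_i}\le\frac{\sigma^2}2 .$$
In particular, this holds if the privacy noises add at most half the power of the plant noise to the equation error at each frequency. Case (iii) can thus certify that a computed design is optimal among all protocols.

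**Corollary 1.** For every $m$, every interior $\theta$ and every $\mu$, as $t\to\infty$,
$$R^\pm_{t\mu}(\theta)=\operatorname{tr}\mathcal I_0^{-1}+\frac{\kappa+o(1)}{t^4},\qquad\kappa=\inf_{J\in\mathcal J_\mu}\sum_{i<j}\left\langle\frac{\|\mathcal I_0^{-1}\nabla_\theta\Omega_{ij}\|^2}{J_iJ_j}\right\rangle\in(0,\infty).$$
Under pure privacy, the excess over $\operatorname{tr}\mathcal I_0^{-1}$ is also of order $t^{-4}$.

**Proof.** By Theorem 4(i), it suffices to expand $V_{t\mu}$. Note that $\mathcal J_{t\mu}=t^2\mathcal J_\mu$. For $J\in\mathcal J_\mu$, we have $\Omega+t^2J\preceq CI+t^2J$, and the latter design lies in $(t^2+C')\mathcal J_\mu$. Also,
$$\mathcal I^{-1}\succeq\mathcal I_0^{-1}+\mathcal I_0^{-1}(\mathcal I_0-\mathcal I)\mathcal I_0^{-1}.$$
Lemma 1(b,c) now gives $V_{t\mu}\ge\operatorname{tr}\mathcal I_0^{-1}+\kappa/(t^2+C')^2$.

For the upper bound, take $J$ nearly optimal for $\kappa$. By mixing it with a small constant design, we may assume $J\succeq cI$. Then use $\rho(\Omega+t^2J,\cdot)\le t^{-4}\rho(J,\cdot)$ and expand the inverse.

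The numerator for the pair $(0,1)$ is bounded below, and $\langle J_0\rangle,\langle J_1\rangle$ are bounded on $\mathcal J_\mu$. Jensen's inequality therefore gives $\kappa>0$. For pure privacy, the lower bound follows from Remark 1. The upper bound follows from Theorems 1(ii) and 2 with $\lambda_l$ proportional to $1/t$. ∎

## IV. Examples

**Example 1.** Consider $y_{k+1}=\sum_{i=1}^mb_iu_{i,k}+w_{0,k+1}$, with white inputs of unit variance. Let $\Theta=[-1,1]^m$, and give every participant the budget $t$. The design constraints reduce to $\langle J_0+J_i\rangle\le t^2$ for $1\le i\le m$.

At $b=0$ we have $\Omega=I$, so Theorem 4(ii) applies for every $t$. The matrix $\mathcal I(0,J)$ is diagonal, with entries $1-\langle(1+J_0)^{-1}(1+J_i)^{-1}\rangle$. By convexity, $J=(t^2/2)I$ is optimal, and
$$R^\pm(0)=m\Big(1+\frac4{t^2(4+t^2)}\Big).$$
If the participants send the same noisy streams but no reports, the normalized Cramér–Rao bound is $m(1+2/t^2)^2$. The values per parameter are:

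| Budget $t$ | Noisy streams only | Optimum over all protocols |
|---|---|---|
| 0.5 | 81 | 4.765 |
| 1 | 9 | 1.800 |
| 2 | 2.25 | 1.125 |

For any interior $b$, Corollary 1 holds with $\operatorname{tr}\mathcal I_0^{-1}=m$ and
$$\kappa=\min_{0<s<1}\left\{\frac m{s(1-s)}+\frac{(m-1)\|b\|^2}{(1-s)^2}\right\}.$$
The second term is the cost of the products between different inputs. It appears only with three or more participants, and it is present even though the inputs are independent.

**Example 2.** This example shows that Theorem 3 needs a coupling condition. Take three scalar blocks, with
$$K=\mathbf 1\mathbf 1^T+\operatorname{diag}(l,k,k),\qquad H_{01}=H_{02}=1,\quad H_{12}=2 .$$
These matrices arise from a static plant with $b_1=b_2=-1$ and $\sigma=1$, in the direction that scales both gains.

By symmetry, the maximizer in (2) is proportional to a matrix with $M_{01}=M_{02}=\alpha$ and $M_{12}=1-\alpha$. Hence $\rho=4/\chi(k,l)$, where
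$$\begin{aligned}\chi(k,l)&=\min_\alpha\big\{2(1+\alpha)^2+(4l+2kl)\alpha^2+2k+k^2(1-\alpha)^2\big\}\\&=2k+4l+4k^2+2kl-8l^2+O((k+l)^3).\end{aligned}$$
At $(k,l)=(\epsilon,\epsilon)$, at $(3\epsilon,0)$ and at their midpoint, the values of $\rho-\frac2{3\epsilon}$ tend to $-\frac29$, $-\frac{36}9$ and $-\frac{16}9$, respectively. For small $\epsilon$, the midpoint value thus exceeds the average of the endpoint values.

Suppose that (8) held with $K$ at the midpoint. Apply it to the Gaussian law at each endpoint, with the quadratic form that attains $\rho$ there. Averaging the two inequalities would give the opposite comparison, a contradiction. This example concerns (8) only. It does not decide whether $R^\pm_\mu=V_\mu$ for strongly coupled plants.

## V. Conclusions

For stable Gaussian MP-ARX systems with independent inputs of known spectra and known noise variance, we have found the exact local minimax error under concentrated differential privacy, provided the budgets are large or the plant is weakly coupled. The result holds for any number of participants and any amount of interaction. In these regimes, filtered Gaussian streams with one short report per epoch come arbitrarily close to the optimum. In all other cases they are optimal up to an additive constant in the squared budgets.

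Two questions remain open. The first is whether (3) is exact for strongly coupled plants with small budgets, where Example 2 shows that a different argument is needed. The second is the exact constant under pure differential privacy.
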